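# The Price of Shared Subpaths in Battery-Swapping Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mak, Rong, and Shen (2013) plan battery-swapping networks by assigning a station to each half-range stretch of freeway, called a subpath, and making every route through that stretch stop there. We determine, up to absolute constants, the most that can be gained by choosing stops route by route. Suppose that grid limits cap the mean flow at each station, that total flow is at most $N\ge4$ times the smallest limit, and that no subpath carries more than a fraction $1/\gamma\le1$ of that limit. Let each subpath name $r$ stations, where $r=1$ in the original model. The worst-case factor by which limits must be raised to restore feasibility is $\Theta(1+\log N/\log(r\gamma\log N))$. If sites can be replicated instead, costs are concave, and $\gamma\ge3$, the worst-case cost ratio is $\Theta(1+\log N/\log(r\gamma))$. The upper bounds hold on every network, and the lower bounds hold on a tree with known demand. Without grid limits, the cost ratio is at most 41.

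*Key words:* electric vehicles; battery swapping; facility location; worst-case analysis; integrality gap

## 1. Introduction

A battery-swapping network has to meet two physical requirements. Vehicles must find stations often enough, and no station may recharge more batteries than its grid connection allows. Mak et al. (2013) combine these requirements with battery inventories and uncertain demand in two planning models. Both models handle driving range by the same device. Each stretch of freeway just long enough to consume half a charge, called a *subpath*, is assigned a station. Every route containing that subpath then stops at that station.

This device is more than a range constraint, because it couples routes. Two routes that share a subpath must share a stop, even when each could be served elsewhere. A route contains many overlapping subpaths and may share each with different traffic. It can therefore be made to stop many times where once would do.

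The coupling obviously hurts when a single subpath carries more traffic than a station can serve. One might expect it to be harmless when every subpath is lightly used. One might also expect a few copies of each subpath to remove it; footnote 2 of Mak et al. (2013) introduces such copies for a related purpose.

We show that both expectations fail, and we find the exact order of the failure. In one of our examples, each station can serve four times the traffic of any subpath. Route-by-route planning needs 64 stations, whereas the subpath formulation needs 192 and triples the number of swaps. Larger examples make the ratio unbounded. Measure total flow in station loads by $N$, and fix the number of copies and the ratio of station capacity to subpath flow. Then the worst-case loss is:

- $\Theta(\log N/\log\log N)$ in grid capacity, if the sites are fixed;
- $\Theta(\log N)$ in cost, if sites can be replicated, costs are concave, and each station can serve at least three times the flow of any subpath;
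- bounded by a constant in cost, if costs are concave and there are no grid limits.

In the first two cases, $N^{\Omega(1)}$ copies of each subpath are necessary and sufficient to guarantee a constant loss. The upper bounds do not depend on the shape of the network or on the numbers of routes and subpaths. The results concern grid limits that cap mean flow, and §6.4 extends the capacity bound to more general chance constraints.

After reviewing related work in §2 and defining the problem in §3, we give the example in §4 and a matching rounding result in §5. We derive the worst-case ratios in §6 and conclude in §7. The proofs are in the appendix.

## 2. Literature Review

Kuby and Lim (2005) introduce the flow-refueling location problem, and Upchurch et al. (2009) add station capacities. Nordlund et al. (2023) develop exact methods for a capacitated version with routing. Sugishita et al. (2024) compare the linear relaxations of alternative flow-refueling formulations. Qi et al. (2023) carry the joint location and inventory approach to urban battery swapping. We know of no earlier worst-case analysis of the loss from sharing subpaths.

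Two results outside this literature are close in spirit. Shmoys and Tardos (1993) round a fractional assignment of jobs to machines while overloading each machine by at most one job. Treating subpaths as jobs counts a route once for each of its subpaths, so their result does not give our bounds. Indeed, our example rules out a purely additive guarantee. Chen et al. (2007) show that forcing all flow at a node to leave along one arc can raise congestion by a logarithmic factor, and no more. Their restriction also makes traffic that meets act together, but it concerns the routing of one commodity rather than stops along fixed routes.

Our proofs borrow several techniques. The subpaths of our example form a butterfly graph, and its bound parallels the input/output bound of Hong and Kung (1981) for the fast Fourier transform. We prove it with the induction used for edge isoperimetry of the cube (Hart 1976) and the second-moment argument for rectangles of Córdoba (1977). The upper bound uses min-hash sampling of sliding windows (Broder 1997, Schleimer et al. 2003), a variant of heavy-path decomposition (Sleator and Tarjan 1983), and iterated rounding (Beck and Fiala 1981, Karp et al. 1987). The main new step is a partition of the subpaths into small clusters that is efficient for all sets of stations simultaneously (Lemmas 2 and 3).

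## 3. Problem Description and Notation

Logarithms are to base 2 unless indicated. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ in the propositions are absolute.

### 3.1. Freeway Network

The network is a finite undirected graph whose edges, called segments, have positive lengths. Parallel segments are allowed, so the two directions of a freeway may be kept separate. The candidate sites $j\in J$ are points of the network. There is a finite collection $P$ of simple paths, and path $p$ has mean flow $\lambda_p>0$.

We take half the driving range as the unit of length. A *section* is a sequence of consecutive segments of a path. A *subpath* is an inclusion-minimal section of length at least 1, and $Q$ is the set of subpaths. Including longer sections in $Q$ would change nothing, because each can inherit the stations of a minimal section inside it. Paths without subpaths need no stop and are discarded.

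No subpath contains another. The subpaths of a path are therefore ordered so that both endpoints advance strictly.

### 3.2. Swapping Plans

A *fractional plan* consists of numbers $Y_{jp}\in[0,1]$ with
$$\sum_{j\text{ on }q}Y_{jp}\ge1\quad\text{for each path }p\text{ and each subpath }q\text{ of }p.\tag{1}$$
It is a *plan* if $Y$ is binary, in which case $Y_{jp}=1$ means that $p$ stops at $j$. The *load* of site $j$ is $\ell_j=\sum_p\lambda_pY_{jp}$, and the site is *used* if $\ell_j>0$.

Constraints (5) and (6) of Mak et al. (2013) demand more than (1). They require binary variables $Z_{jq}$ with
$$\sum_{j\text{ on }q}Z_{jq}\ge1,\qquad Y_{jp}\ge Z_{jq}\ \text{ whenever $q$ is a subpath of $p$}.\tag{2}$$

We say that a plan has *width* $r$ if each subpath $q$ can be given a list of at most $r$ sites on $q$ such that every path containing $q$ stops at a listed site. The plans satisfying (2) are exactly those of width 1. Width $r$ corresponds to making $r$ copies of each subpath and distributing its paths among them in any way.

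### 3.3. Station Costs and Grid Limits

A site with load $\ell$ costs $F_j(\ell)$, and a plan costs $\sum_jF_j(\ell_j)$.

**Assumption 1.** *Each $F_j$ is nondecreasing, $F_j(0)=0$, and $F_j(\ell)/\ell$ is nonincreasing for $\ell>0$.*

This covers nondecreasing concave costs with fixed charges. In particular, it covers the conic objective of Mak et al. (2013, (3) and (12)), which in their notation is
$$F_j(\ell)=f_j+h\left(t\ell+\Phi^{-1}(\alpha)\bar\Psi\sqrt{t\ell}\right),\qquad \ell>0.$$

A plan is *feasible* if $\ell_j\le u_j$ for all $j$, where $u_j>0$ is the grid limit. The chance constraints of Mak et al. take this form when demand is known or is proportional to one nonnegative random factor.

**Assumption 2.** *For some $N\ge4$ and $\gamma\ge1$, the total flow is at most $N\min_ju_j$, and the paths containing any one subpath have total flow at most $\min_ju_j/\gamma$.*

We call $\gamma$ the *headroom*. In a feasible instance with equal limits, we may take $N=\max\{4,|J|\}$. Under Assumption 2 we scale flows so that $\min_ju_j=\gamma$. Each subpath then carries at most 1, and the total flow is at most $N\gamma$.

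## 4. Lower Bound on a Tree

For $m\ge1$, let $\mathcal T_m$ consist of a trunk road of length $1/2$ with a complete binary tree of depth $m$ attached at each end. Each tree segment has length $1/(2m)$. The leaves of one tree are origins, and those of the other are destinations. Every origin–destination pair has flow $2^{-m}$, so the total flow is $2^m$.

A subpath consists of $i$ origin-side segments, the trunk, and $m-i$ destination-side segments. We call $i\in\{0,\dots,m\}$ its *stage*. Each subpath carries flow exactly 1. Because every subpath contains the trunk, one stop on the trunk satisfies (1).

**Proposition 1.** *Consider a plan on $\mathcal T_m$ with all loads at most $\kappa\ge1$. The sites may be anywhere, and paths may be split into parallel paths. Let $S=2^{-m}\sum_j\ell_j$ be the mean number of swaps per trip.*

*(i) If the plan has width 1, then*
$$S\ge\frac{m+1}{1+\log\kappa}.$$
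*With enough sites on the trunk, equality is attainable when $\kappa=2^k$ for an integer $k\ge0$ such that $k+1$ divides $m+1$.*

*(ii) If the plan has width $r$, then*
$$S\ge\frac{m+1}{4\log(r^2\kappa)+14}.$$

The mechanism is that a station serving the same drivers over more stages must accept more traffic. Each additional stage doubles its load. Taking $m=8$ and $\kappa=4$ gives the example in §1.

## 5. Upper Bound on General Networks

The next result shows that no network is much worse than the tree.

**Proposition 2.** *Suppose that Assumption 1 holds, each subpath carries flow at most 1, and the total flow is at most $\Lambda>1$. Let $r\ge1$ and $\theta\ge2$ be integers, and set*
$$H=\lceil\log_\theta\Lambda\rceil,\qquad D=(\theta-1)^2,\qquad\sigma=1+2D/r.$$
*For every fractional plan with loads $\ell_j$, there is a plan of width $r$ that uses no additional site and whose loads $\ell'_j$ satisfy*
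$$\ell_j'\le256H\ell_j+4\sigma\ \text{ for all }j,\qquad\sum_jF_j(\ell'_j)\le(1+256H)\sum_jF_j(\ell_j).$$

The parameter $\theta$ trades multiplicative error against additive error. The proof groups subpaths into clusters that carry little flow and then chooses stations for the clusters. For the rest of this section, we fix the data of Proposition 2 and delete the unused sites. By (1), every subpath still contains a site.

### 5.1. Clusters of Subpaths

A path *meets* a set $A\subseteq Q$ if one of its subpaths is in $A$. A *run* of the path in $A$ is a maximal sequence of its consecutive subpaths that all lie in $A$. Define
$$\varphi(A)=\sum_{p\text{ meets }A}\lambda_p,\qquad\rho(A)=\sum_p\lambda_p\cdot(\text{number of runs of $p$ in $A$}).$$
We have $\varphi(A)\le\rho(A)$. Equality holds if every path has at most one run in $A$, and we then call $A$ *contiguous*.

For $T\subseteq J$, let $\ell(T)=\sum_{j\in T}\ell_j$. Let $U_T$ be the set of subpaths all of whose sites are in $T$. These are the subpaths that only $T$ can serve.

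**Lemma 1.** *(i) $\rho(U_T)\le\ell(T)$ for every $T$.*

*(ii) There is a random partition $\mathcal A$ of $Q$ in which the members of each class share a point interior to a segment. For every $T$, the sets $A\cap U_T$, $A\in\mathcal A$, are contiguous, and*
$$E\Big[\sum_{A\in\mathcal A}\varphi(A\cap U_T)\Big]\le5\ell(T).$$

A class of this partition may carry far too much flow for one station. Define a *cluster* to be a set $C$ of subpaths that share a point and satisfy $\varphi(C)\le2D+1$. Single subpaths are clusters, and so are subsets of clusters.

**Lemma 2.** *Let $A$ be a contiguous set whose members share a point interior to a segment. Then $A$ can be partitioned into contiguous clusters $C$ with $\sum_C\varphi(C)\le2(2H+1)\varphi(A)$.*

Lemmas 1 and 2 give a good partition for each $T$ separately. To control every load, we need one partition that is good for all $T$. A partition with the smallest flow-weighted number of runs has this property.

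**Lemma 3.** *Let $\mathcal C$ minimize $\sum_{C\in\mathcal C}\rho(C)$ over all partitions of $Q$ into clusters. Then*
$$\sum_{C\in\mathcal C}\varphi(C\cap U_T)\le32H\ell(T)\quad\text{for every }T\subseteq J.$$

### 5.2. Stations for a Cluster

Let $C$ be a set of subpaths and $G$ a set of paths. Write $\varphi_G$ for $\varphi$ computed using only the paths in $G$. An *option* for $(C,G)$ assigns to each $q\in C$ a site on $q$. Its load $v_j$ at site $j$ is the total flow of the paths in $G$ that contain a subpath assigned to $j$.

**Lemma 4.** *Suppose that the members of $C$ share a point. Given prices $c_j\ge0$, let $T(\xi)=\{j:c_j\ge\xi\}$. Some option for $(C,G)$ satisfies*
$$\sum_jv_j\le4\varphi_G(C),\qquad\sum_jc_jv_j\le8\int_0^\infty\varphi_G(C\cap U_{T(\xi)})\,d\xi.$$

By Lemma 3 and duality, the second inequality yields a mixture of options with acceptable loads. The first inequality allows that mixture to be rounded with a small additive error.

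## 6. Worst-Case Comparisons

### 6.1. Fixed Sites

Let $\beta(N,\gamma,r)$ be the least $\beta\ge1$ with the following property. Every instance that satisfies Assumption 2 and has a feasible plan also has a plan of width $r$ with loads at most $\beta u_j$.

**Proposition 3.** *For $N\ge4$, $\gamma\ge1$, and integers $r\ge1$,*
$$\beta(N,\gamma,r)=\Theta\!\left(1+\frac{\log N}{\log(r\gamma\log N)}\right).$$
*The same estimate holds if the instances are instead required to have a solution of the continuous relaxation of (2) that meets the grid limits.*

With $r=1$, the second statement gives the integrality gap of the subpath formulation, measured in grid capacity. It is $\Theta(\log N/\log\log N)$ for any fixed headroom.

### 6.2. Replicable Sites

A planner who cannot raise the limits may build more stations. Suppose that each site $j$ is available in any number of copies, each with cost $F_j$ and limit $u_j$. Let $R(N,\gamma,r)$ be the supremum, under Assumptions 1 and 2, of the least cost of a feasible plan of width $r$ divided by the least cost of any feasible plan. Instances whose least cost is zero are excluded.

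**Proposition 4.** *For $N\ge4$, $\gamma\ge3$, and integers $r\ge1$,*
$$R(N,\gamma,r)=\Theta\!\left(1+\frac{\log N}{\log(r\gamma)}\right).$$
*The lower bound holds with any one nonzero cost function satisfying Assumption 1 at all sites.*

In Propositions 3 and 4, copies and headroom enter only through the product $r\gamma$. The loss stays bounded as $N$ grows if and only if $r\gamma\ge N^{\Omega(1)}$.

### 6.3. No Grid Limits

The growth in these ratios is caused by the grid limits, and pooling economies alone cannot produce it.

**Proposition 5.** *Under Assumption 1 and without grid limits, every plan can be replaced by a plan of width 1 that uses no additional site and costs at most 41 times as much.*

### 6.4. Several Uncertain Factors

Mak et al. (2013, Proposition 4) write the general grid constraint as $\Pr(X_j\le\hat g_j)\ge1-\epsilon_g$ for all admissible distributions, where $X_j$ denotes the random flow at $j$. Suppose that every random path flow lies between 0 and $a$ times its mean, and that $\epsilon_g<1/(2a)$.

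Then $0\le X_j\le a\ell_j$ and $E[X_j]=\ell_j$. At a used site, this gives $\Pr(X_j>\ell_j/2)\ge1/(2a)$, so the chance constraint implies $\ell_j\le2\hat g_j$. Conversely, $a\ell_j\le\hat g_j$ implies the chance constraint. Hence, if Assumption 2 holds with $u_j=2\hat g_j$, multiplying the thresholds $\hat g_j$ by $2a\beta(N,\gamma,r)$ suffices to pass from an arbitrary feasible plan to one of width $r$. Known demand is a special case, so the order in Proposition 3 remains tight for fixed $a$.

## 7. Conclusion

We have measured how far the subpath formulation of Mak et al. (2013) can be improved by choosing stops route by route. With concave costs and no grid limits, the improvement is at most a constant factor. With grid limits it can grow without bound, even on a tree whose subpaths are all lightly used. Propositions 3 and 4 give its worst-case order under Assumption 2, together with the amount of duplication needed to remove it.

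These results do not show that the San Francisco Bay Area instances of Mak et al. suffer a large loss. They suggest checking corridors where many routes merge and then separate within half a driving range. We have not optimized the constants or analyzed the running time of the rounding. A natural next question is whether the tree is asymptotically the worst case, including its leading constant.

## Appendix. Proofs

We use the following consequence of Assumption 1. For $\ell>0$ and $\ell'\ge0$,
$$F_j(\ell')\le F_j(\ell)+\frac{F_j(\ell)}{\ell}\,\ell'.\tag{3}$$
The first term suffices if $\ell'\le\ell$, and the second suffices otherwise.

### Proof of Proposition 1

Identify the origins with the dyadic intervals of length $2^{-m}$ in $[0,1)$, so that the origins behind a node of depth $i$ form a dyadic interval of length $2^{-i}$. Do the same for destinations. The traffic is then the unit square, with flow measure $\mu=2^m\times\text{area}$. Splitting a path subdivides its small square. The traffic of a stage-$i$ subpath is a dyadic rectangle of size $2^{-i}\times2^{-(m-i)}$. There are $(m+1)2^m$ subpaths in all.

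*(i)* Let $\eta(y)=y(1+\log y)$, with $\eta(0)=0$. This function is nondecreasing on $\{0\}\cup[1/2,\infty)$. We claim that a family of these rectangles whose union has measure $y$ has at most $\eta(y)$ members.

The claim is clear for $m=0$. For $m\ge1$, cut the square into left and right halves. Let the union have measures $y_0$ and $y_1$ in them; each is 0 or at least $1/2$. Stretching a half horizontally turns the rectangles inside it into those for $m-1$ and preserves flow measure. By induction and monotonicity, at most $\eta(y_0)+\eta(y_1)$ members lie inside a half.

The remaining members have full width. They are disjoint, and each contributes $1/2$ to both halves, so there are at most $2\min\{y_0,y_1\}$ of them. Finally,
$$\eta(y_0)+\eta(y_1)+2\min\{y_0,y_1\}\le\eta(y_0+y_1),$$
because the binary entropy of $z$ is at least $2\min\{z,1-z\}$. This proves the claim.

In a plan of width 1, site $j$ receives all traffic of the subpaths that list it. By the claim, at most $\ell_j(1+\log\kappa)$ subpaths list it. Summing over $j$ gives the bound.

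For equality, divide the stages into consecutive groups $\{i,\dots,i+k\}$. For each group, open one trunk station for each dyadic rectangle of size $2^{-i}\times2^{-(m-i-k)}$. Assign to it the subpaths of that group whose rectangles lie inside this one. Every load is $2^k$, and every trip stops once per group.

*(ii)* For each trip and each of its subpaths $q$, select one listed site at which the trip stops. Let $E_{jq}$ be the set of trips that select $j$ for $q$. For each $q$, at most $r$ of these sets are nonempty, and their measures sum to 1. Call $q$ *heavy for* $j$ if $\mu(E_{jq})\ge1/(2r)$, and let
$$w_j=\sum_{q\text{ heavy for }j}\mathbf 1_{E_{jq}}.$$
Heavy pairs account for at least half the flow of each subpath, so
$$\sum_j\int w_j\,d\mu\ge(m+1)2^{m-1}.\tag{4}$$

Rectangles of one stage are disjoint, so at most $2r\kappa$ of them are heavy for $j$. Two rectangles whose stages differ by $k$ share measure at most $2^{-|k|}$. Thus, if $q$ is heavy for $j$,
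$$\int_{E_{jq}}w_j\,d\mu\le\sum_{k\in\mathbb Z}\min\{\mu(E_{jq}),\,2r\kappa2^{-|k|}\}\le\mu(E_{jq})\sum_{k\in\mathbb Z}\min\{1,\,4r^2\kappa2^{-|k|}\}.$$
For $X\ge1$ we have $\sum_{k\ge1}\min\{1,X2^{-k}\}\le1+\log X$. The last sum in the display is therefore at most $M=2\log(r^2\kappa)+7$.

Summing over heavy $q$ gives $\int w_j^2\,d\mu\le M\int w_j\,d\mu$. The support of $w_j$ has measure at most $\ell_j$, so the Cauchy–Schwarz inequality gives $\int w_j\,d\mu\le M\ell_j$. With (4), this yields $S\ge(m+1)/(2M)$. ∎

### Proof of Lemma 1

*(i)* Suppose that two subpaths of $p$ lie in $U_T$ and share a point. Every subpath of $p$ between them is contained in their union and so lies in $U_T$. Subpaths from different runs of $p$ in $U_T$ are therefore disjoint. Applying (1) to one subpath from each run shows that there are at most $\sum_{j\in T}Y_{jp}$ runs. Multiply by $\lambda_p$ and sum over $p$.

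*(ii)* The *core* of a subpath is its central portion of length 1. Draw an infinite sequence of independent points, uniformly by length on the network. The *anchor* of a subpath is the first drawn point in its core. Almost surely all anchors exist and are interior to segments. Let $\mathcal A$ group the subpaths by anchor.

Cores advance along a path. If two of them have anchor $x$, then every core between them contains $x$ and lies in their union, so it also has anchor $x$. Together with the first observation in (i), this shows that each $A\cap U_T$ is contiguous.

Two cores on a path whose centers are $\delta$ apart have different anchors with probability at most $\min\{1,2\delta\}$. Indeed, for $\delta<1$ this happens only if the first point in their union falls in their symmetric difference.

Let $q_1,\dots,q_k$ be the subpaths of $p$ that contain site $j$. They are consecutive. Let $n_{jp}$ be their number of distinct anchors, and let $y$ be the position of $j$ along $p$. By minimality, deleting the first segment of $q_1$ leaves length less than 1. Hence $q_2$ starts after $y-1$, and similarly $q_{k-1}$ ends before $y+1$. The centers of $q_2,\dots,q_{k-1}$ thus lie in $(y-1/2,\,y+1/2)$, and the expected number of anchor changes among them is at most 2. The first and last transitions add at most 2. Therefore $E[n_{jp}]\le5$, which is also immediate if $k\le2$.

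If $p$ meets $A\cap U_T$, apply (1) to one of its subpaths in that set. Summing over such classes shows that $p$ meets at most $\sum_{j\in T}Y_{jp}n_{jp}$ of the sets $A\cap U_T$. Multiply by $\lambda_p$, sum, and take expectations. ∎

### Proof of Lemma 2

Let $x$ be the shared point. Orient all paths through $x$ so that they cross it in the same direction, and measure positions along them by signed distance from $x$.

*Step 1: Blocks.* The portions of these paths that run forward from $x$ to a node form a rooted tree under extension by one segment. The *weight* of a vertex of this tree is the total flow of the paths containing that portion. Its *level* is 0 if the weight is at most 1, and is $k\ge1$ if the weight is in $(\theta^{k-1},\theta^k]$. Levels lie in $\{0,\dots,H\}$ and do not increase away from the root.

A *block* is a maximal connected set of vertices of equal level. A *leaf* of a block is a vertex with no child in the block. Distinct leaves of a block carry disjoint sets of paths, all of which contain the top vertex of the block. A block of positive level therefore has at most $\theta-1$ leaves. Define the backward tree and its blocks in the same way.

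*Step 2: Cells.* Each $q\in A$ consists of a backward vertex and a forward vertex. Partition $A$ into *cells* according to the pair of blocks containing these vertices. As $q$ advances along a path, its backward vertex moves toward the root and its forward vertex moves away from the root. Hence cells are contiguous, and each path meets at most $2H+1$ of them. It follows that
$$\sum_{\text{cells }B}\varphi(B)\le(2H+1)\varphi(A).$$
It remains to split each cell $B$ into contiguous clusters whose flows sum to at most $2\varphi(B)$. If either block of $B$ has level 0, then all paths meeting $B$ contain the top vertex of that block. In that case $\varphi(B)\le1$, and $B$ is already a cluster.

*Step 3: Cutting a cell.* Suppose that both levels are positive. Sort $B$ by starting position, breaking ties arbitrarily. This order agrees with the order of subpaths on each path. Cut the sorted list greedily into consecutive pieces $B_1,\dots,B_s$, each as long as possible subject to $\varphi(B_i)\le2D+1$. The pieces are contiguous clusters. Adding one subpath raises $\varphi$ by at most 1, so
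$$\varphi(B_i)>2D\quad\text{for }i<s.\tag{5}$$

We claim that the paths meeting both sides of any one cut have total flow at most $D$. Let $\tau$ be the starting position of the last subpath before the cut. By contiguity, a path $p$ meeting both sides has consecutive subpaths $q,q'\in B$, with $q$ before the cut and $q'$ after it. Then $q$ starts at or before $\tau$, and $q'$ starts at or after $\tau$.

Extend the backward vertex of $q$ and the forward vertex of $q'$ to leaves of their blocks. Join these leaves at $x$ to form a walk $\Gamma$. This walk agrees with $p$ from the start of $q$ to the end of $q'$. Thus $q$ and $q'$ are consecutive among the minimal sections of $\Gamma$ of length at least 1. The last such section starting at or before $\tau$ is therefore $q$ or $q'$, and in either case it is a subpath of $p$.

That subpath is determined by $\Gamma$ and $\tau$. There are at most $(\theta-1)^2=D$ choices of $\Gamma$, and each subpath carries flow at most 1. This proves the claim.

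A path meeting $k$ pieces meets both sides of at least $k-1$ cuts. By the claim and (5),
$$\sum_i\varphi(B_i)\le\varphi(B)+(s-1)D\le\varphi(B)+\tfrac12\sum_i\varphi(B_i).$$
Hence $\sum_i\varphi(B_i)\le2\varphi(B)$. ∎

### Proof of Lemma 3

Fix $T$ and write $U=U_T$. Choose an outcome of Lemma 1(ii) with $\sum_A\varphi(A\cap U)\le5\ell(T)$, and apply Lemma 2 to each $A\cap U$. This partitions $U$ into contiguous clusters whose values of $\rho$ sum to at most $10(2H+1)\ell(T)$.

These clusters, together with the nonempty sets $C\setminus U$ for $C\in\mathcal C$, partition $Q$ into clusters. By the minimality of $\mathcal C$,
$$\sum_C\rho(C)\le\sum_C\rho(C\setminus U)+10(2H+1)\ell(T).$$

On the other hand, splitting every $C$ into $C\cap U$ and $C\setminus U$ breaks a path's runs only at the two ends of each of its runs in $U$. Thus
$$\sum_C\rho(C\cap U)+\sum_C\rho(C\setminus U)\le\sum_C\rho(C)+2\rho(U).$$

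Adding the two inequalities and using Lemma 1(i), we obtain
$$\sum_C\varphi(C\cap U)\le\sum_C\rho(C\cap U)\le(20H+12)\ell(T)\le32H\ell(T).\qquad∎$$

### Proof of Lemma 4

Subpaths on no path of $G$ can be assigned arbitrarily, so we ignore them. Let $x$ be the shared point, and let $c(q)$ be the least price of a site on $q$. Put
$$\psi(\xi)=\varphi_G(\{q\in C:c(q)\ge\xi\})=\varphi_G(C\cap U_{T(\xi)}),\qquad W=\psi(0)=\varphi_G(C).$$
The function $\psi$ is nonincreasing. Partition $C$ into the sets
$$C_i=\{q\in C:2^{-i-1}W<\psi(c(q))\le2^{-i}W\},\qquad i\ge0,$$
omitting empty ones. Considering the member of $C_i$ with least $c(q)$ shows that $\varphi_G(C_i)\le2^{-i}W$. Let $\xi_i=\max_{q\in C_i}c(q)$.

Assign to $q\in C_i$ the site nearest to $x$ along $q$ among those on $q$ with price at most $\xi_i$. Break ties by a fixed order of $J$. On any path containing $q$, this is the first such site on one of the two sides of $x$. A path therefore receives at most two sites from $C_i$, and
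$$\sum_jv_j\le2\sum_i2^{-i}W\le4W,\qquad\sum_jc_jv_j\le2\sum_i\xi_i2^{-i}W.$$

Since $\psi(\xi_i)>2^{-i-1}W$, the disjoint rectangles $[0,\xi_i]\times(2^{-i-2}W,\,2^{-i-1}W]$ lie under the graph of $\psi$. Hence $\sum_i\xi_i2^{-i}W\le4\int_0^\infty\psi(\xi)\,d\xi$, which completes the proof. ∎

### Proof of Proposition 2

*Step 1: Bundles.* Take $\mathcal C$ from Lemma 3. The paths meeting a cluster $C$ have total flow at most $2D+1$, and each has flow at most 1. Distribute them among $r$ groups, always adding the next path to a group with least flow. After a path of flow $\lambda\le1$ is added, its group has flow at most
$$(2D+1-\lambda)/r+\lambda\le\sigma.$$
Call each resulting pair $(C,G)$ a *bundle*.

Choose one option for each bundle, and let each path stop at the sites that its bundles assign to its subpaths. This gives a plan of width $r$, because each subpath belongs to at most $r$ bundles. Its load at $j$ is at most $V_j$, the sum of the loads of the chosen options at $j$.

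*Step 2: A mixture of options.* Call an option *admissible* if $\sum_jv_j\le4\sigma$. For any prices $c\ge0$, Lemmas 4 and 3 give admissible options for all bundles such that
$$\sum_jc_jV_j\le8\int_0^\infty\sum_{C\in\mathcal C}\varphi(C\cap U_{T(\xi)})\,d\xi\le256H\int_0^\infty\ell(T(\xi))\,d\xi=256H\sum_jc_j\ell_j.$$
The convex hull of the vectors $V$ obtainable from admissible options must therefore meet $\{V:V\le256H\ell\}$. Otherwise a strictly separating hyperplane would have a nonnegative normal $c$, contradicting the display.

Consequently there are weights $y_o\ge0$ on the admissible options $o$, with load vectors $v^o$, such that
$$\sum_{o\text{ for }b}y_o=1\ \text{ for each bundle }b,\qquad\sum_oy_ov^o_j\le256H\ell_j\ \text{ for each site }j.\tag{6}$$

*Step 3: Rounding.* Now set $c_j=F_j(\ell_j)/\ell_j$ and minimize $\sum_oy_o\sum_jc_jv_j^o$ subject to (6) and $y\ge0$. Take an optimal vertex, and permanently fix every variable equal to 0 or 1.

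Suppose that $n_f>0$ fractional variables remain, that they belong to $n_b$ bundles, and that $n_s$ site constraints are present. At a vertex, $n_f\le n_b+n_s$. Also $n_f\ge2n_b$, so $n_s\ge1$. Summing over the site constraints that are present gives
$$\sum_j\ \sum_{o\text{ fractional}}(1-y_o)v_j^o\le4\sigma(n_f-n_b)\le4\sigma n_s.$$
For some such $j$, the inner sum is at most $4\sigma$. Delete its constraint. Whatever values the remaining variables later take, that constraint is violated by at most $4\sigma$.

Re-solve and repeat. The objective never increases, and each round deletes a constraint, so the process ends with one option per bundle. These options satisfy
$$V_j\le256H\ell_j+4\sigma,\qquad\sum_jc_jV_j\le256H\sum_jF_j(\ell_j).\tag{7}$$
Since $\ell'_j\le V_j$, the load bound follows. The cost bound follows from (3). ∎

### Proof of Proposition 3

Write $L=\log(r\gamma\log N)$, and note that $L\ge1$.

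*Upper bound.* A feasible plan is a fractional plan with $\ell_j\le u_j$. So is the $Y$-part of any solution of the relaxation that meets the limits. Apply Proposition 2 with $\Lambda=N\gamma$, choosing $\theta$ as follows.

- If $r\gamma\ge\log N$, take $\theta=1+\lfloor\sqrt{r\gamma}\rfloor$. Then $\log\theta\ge L/4$ and $4\sigma\le12\gamma\le12u_j$.
- If $r\gamma<\log N$, take $\theta=1+\lfloor(\log N)^{1/4}\rfloor$. Then $L\le2\log\log N$, so $\log\theta\ge L/8$. Moreover, $4\sigma\le12\sqrt{\log N}=O(\log N/L)\,u_j$.

In both cases $H\le1+8\log(N\gamma)/L\le9+8\log N/L$. This proves the upper bound.

*Lower bound.* Let $N'$ and $\gamma'$ be the largest powers of 2 not exceeding $N$ and $\gamma$, respectively. Use $\mathcal T_m$ with $2^m=N'\gamma'$, and place $N'$ sites of limit $\gamma$ on the trunk. Assumption 2 holds, and $m+1\ge\log N$.

Dividing the paths equally among the sites gives a feasible plan with loads $\gamma'$. The solution $Y_{jp}=Z_{jq}=1/N'$ of the relaxation has the same loads.

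A plan of width $r$ with loads at most $\beta\gamma$ has $S\le\beta\gamma/\gamma'\le2\beta$. Proposition 1(ii) therefore gives
$$2\beta\,\big(4\log(r^2\beta\gamma)+14\big)\ge\log N.$$
If $\beta\le\log N$, then $\log(r^2\beta\gamma)\le2L$, and so $\beta\ge\log N/(44L)$. This also holds trivially if $\beta>\log N$. Together with $\beta\ge1$, it proves the lower bound. ∎

### Proof of Proposition 4

*Upper bound.* Start from an optimal feasible plan, treating its copies as distinct sites. Take $\Lambda=N\gamma$ and
$$\theta=1+\big\lfloor\sqrt{r(\gamma-1)/2}\big\rfloor.$$
Since $\gamma\ge3$, we have $\theta\ge2$, $\sigma\le\gamma$, and $r\gamma\le3\theta^2\le\theta^4$. Hence $H\le5+4\log N/\log(r\gamma)$.

Choose options satisfying (7). Each places a load of at most $\sigma\le u_j$ on site $j$. Give each positive such load its own copy of $j$, and merge two copies whenever the sum of their assigned loads is at most $u_j$. At the end, all copies except possibly one are more than half full. There are thus at most $1+2V_j/u_j$ copies. The resulting plan is feasible and has width $r$.

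By (3) and $\ell_j\le u_j$, the copies of $j$ cost at most
$$(1+2V_j/u_j)F_j(\ell_j)+c_jV_j\le F_j(\ell_j)+3c_jV_j.$$
By (7), the cost ratio is at most $1+768H$.

*Lower bound.* Use the tree from the preceding proof, with replicable sites and a common cost function $F$. The plan described there costs at most $N'F(\gamma)$.

In a feasible plan, each load $\ell$ is at most $\gamma$ and costs at least $\ell F(\gamma)/\gamma$. A feasible plan of width $r$ therefore costs at least
$$2^mS\,F(\gamma)/\gamma\ge SN'F(\gamma)/2.$$
By Proposition 1(ii), the ratio is at least $\log N/(44\log(r\gamma))$. It is also at least 1. ∎

### Proof of Proposition 5

Delete the unused sites and set $c_j=F_j(\ell_j)/\ell_j$. The proofs of Lemmas 1 and 4 use no bound on flows. Apply Lemma 4, with $G=P$, to each class of the random partition in Lemma 1(ii). This gives a plan of width 1 with
$$E\Big[\sum_jc_j\ell'_j\Big]\le8\int_0^\infty5\ell(T(\xi))\,d\xi=40\sum_jF_j(\ell_j).$$
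Some outcome satisfies this bound, and (3) completes the proof. ∎

## References

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Appl. Math.* 3(1):1–8.

Broder AZ (1997) On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*, 21–29.

Chen J, Kleinberg RD, Lovász L, Rajaraman R, Sundaram R, Vetta A (2007) (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM* 54(4):Article 16.

Córdoba A (1977) The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99(1):1–22.

Hart S (1976) A note on the edges of the $n$-cube. *Discrete Math.* 14(2):157–163.

Hong J-W, Kung HT (1981) I/O complexity: The red-blue pebble game. *Proc. 13th ACM Sympos. Theory Comput.*, 326–333.

Karp RM, Leighton FT, Rivest RL, Thompson CD, Vazirani UV, Vazirani VV (1987) Global wire routing in two-dimensional arrays. *Algorithmica* 2:113–129.

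Kuby M, Lim S (2005) The flow-refueling location problem for alternative-fuel vehicles. *Socio-Econom. Planning Sci.* 39(2):125–145.

Mak H-Y, Rong Y, Shen Z-JM (2013) Infrastructure planning for electric vehicles with battery swapping. *Management Sci.* 59(7):1557–1575.

Nordlund N, Tassiulas L, Lange J-H (2023) Optimization methods for the capacitated refueling station location problem with routing. arXiv:2310.05569.

Qi W, Zhang Y, Zhang N (2023) Scaling up electric-vehicle battery swapping services in cities: A joint location and repairable-inventory model. *Management Sci.* 69(11):6855–6875.

Schleimer S, Wilkerson DS, Aiken A (2003) Winnowing: Local algorithms for document fingerprinting. *Proc. ACM SIGMOD*, 76–85.

Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. *Math. Programming* 62:461–474.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *J. Comput. System Sci.* 26(3):362–391.

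Sugishita N, Carvalho M, Atallah R (2024) The strength of flow refueling location problem formulations and an extension to cyclic routing. arXiv:2409.04554.

Upchurch C, Kuby M, Lim S (2009) A model for location of capacitated alternative-fuel stations. *Geographical Anal.* 41(1).
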